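\documentclass[aps,pra,onecolumn,nofootinbib,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\caP}{\mathcal{P}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}
\title{Thrifty Shadow Estimation Needs Polynomially Fewer Clifford Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Thrifty shadow estimation runs each random circuit many times, so that fewer distinct circuits are needed. By a theorem of Chen and Zhu, about $N_0=2^{-M_2/2}/\epsilon^2$ Clifford circuits suffice to estimate, within $\epsilon$, the fidelity with a pure target of stabilizer 2-R\'enyi entropy $M_2$. We lower this number to the order of $\min\{N_0^{2/3}\log^{1/3}(1/\epsilon),\,1/\epsilon\}$. The input state is arbitrary, the circuits do not depend on the target, and the number of copies remains $\mathcal O(1/\epsilon^2)$. Up to the logarithmic factor, no target-independent choice of Clifford circuits does better, even an adaptive one. For the original experiment, in which the circuits are independent, we determine the minimax error up to a constant factor. It is attained by an unbiased nonlinear estimator, which improves on the known rate once the circuits outnumber the qubits.
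\end{abstract}

\maketitle

\emph{Introduction.}---Shadow estimation with random Clifford circuits predicts the fidelity of an unknown state with any pure target from $\mathcal O(1/\epsilon^2)$ copies, where $\epsilon$ is the precision \cite{HKP}. The target may be chosen after the experiment. On many devices it costs much more to load a new circuit than to repeat an old one. Thrifty shadow estimation therefore uses $N$ circuits and runs each of them $R$ times \cite{HW,ZL}. How small can $N$ be?

Helsen and Walter found that repetition does not help the standard Clifford estimator on stabilizer states \cite{HW}. Chen and Zhu showed that it does help for nonstabilizer targets \cite{CZ}: the part of the variance that survives repetition is at most $2^{1-M_2/2}$, where $M_2$ is the stabilizer 2-R\'enyi entropy (2-SRE) of the target \cite{LOH}. The resulting number of circuits still grows as $1/\epsilon^2$.

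Better scalings are known with extra assumptions or resources. Common randomized measurements reduce the variance when an approximation of the state is supplied \cite{CRM}. With the target as this approximation, $\mathcal O(1/\epsilon)$ circuits suffice if the infidelity is itself of order $\epsilon$ \cite{YCLZ}. Shadow bootstrapping learns the approximation from the data, but it is a tomography method for pure and low-rank states and uses exponentially many copies \cite{ChoKim}. Other recent works minimize the size of the ensemble from which circuits are drawn \cite{YCZ}, or keep the first part of a circuit fixed and redraw the last part for every copy \cite{YZ}.

Here we improve the bound of Chen and Zhu with no assumption on the state and no non-Clifford gate. We first keep their experiment and change only the data processing. This gives the optimal error as a function of $N$, $R$, the qubit number, and the 2-SRE. We then let all circuits share a common first part, which removes the dependence on the qubit number. Finally, we prove a nearly matching lower bound for all target-independent Clifford protocols.

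\emph{Setup.}---Consider $n$ qubits and let $d=2^n$. Let $\caP=\{I,X,Y,Z\}^{\otimes n}$, and let $\caP^*$ be the same set without the identity. The characteristic function of a Hermitian operator $A$ is $\Xi_A(P)=\tr(AP)$, $P\in\caP$. For a pure state $\phi=|\phi\>\<\phi|$, the 2-SRE is defined by
\begin{equation}
\mu(\phi):=2^{-M_2(\phi)}=\|\Xi_\phi\|_4^4/d\in[1/d,1].
\end{equation}
The notation $\lesssim$ hides universal constants.

For $U$ in the Clifford group $\Cl_n$, let $S(U)$ be the set of the $d-1$ operators $P\in\caP^*$ for which $UPU^\dag$ is diagonal. A shot applies $U$ to a copy of the unknown state $\rho$ and measures all qubits. Its outcome $b$ assigns a sign $s(P)=\<b|UPU^\dag|b\>$ to each $P\in S(U)$. Given circuits $U_1,\dots,U_N$, let $\hat\Xi_t(P)$ be the mean of $s(P)$ over the $R$ shots of $U_t$. The standard estimator for a traceless observable $O$ is
\begin{equation}\label{eq:standard}
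\hat o_{\rm st}=\frac1N\sum_{t=1}^N\frac{d+1}{d}\sum_{P\in S(U_t)}\Xi_O(P)\hat\Xi_t(P).
\end{equation}
To estimate the fidelity $F=\<\phi|\rho|\phi\>$, one takes $O=\phi-I/d$ and adds $1/d$.

For independent uniform circuits, $\hat o_{\rm st}$ has variance $[V+(R-1)V_*]/(NR)$. Here $V\le3\|O\|_2^2$ is the single-shot variance, and $V_*$ is the variance due to the choice of a circuit. Theorem~4 of Ref.~\cite{CZ} gives $V_*<2\sqrt{\mu(\phi)}$ in fidelity estimation, for every $\rho$. Our benchmark is therefore
\begin{equation}\label{eq:benchmark}
\Var\hat F_{\rm st}\le\frac{3}{NR}+\frac{2\sqrt{\mu(\phi)}}{N}.
\end{equation}

\emph{Optimal estimation from independent circuits.}---We process the records in order and maintain a classical reference state $\sigma_t$, starting from $\sigma_1=I/d$. Fix a step size $\eta\ge0$ and put $\psi(y)=\ln(1+y+y^2/2)$. Define
\begin{align}
\hat o_t&=\tr(O\sigma_t)+\frac{d+1}{d}\sum_{P\in S(U_t)}\Xi_O(P)\bigl[\hat\Xi_t(P)-\Xi_{\sigma_t}(P)\bigr],\label{eq:ot}\\
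G_t&=\frac{d+1}{d}\sum_{P\in S(U_t)}\Xi_O(P)^2\bigl[\hat\Xi_t(P)-\Xi_{\sigma_t}(P)\bigr]P,\qquad
\sigma_{t+1}\propto\exp\bigl[\ln\sigma_t+\psi(\eta G_t)\bigr],\label{eq:update}
\end{align}
with $\tr\sigma_{t+1}=1$. The estimator is $\hat o=\sum_t\hat o_t/N$. For $\eta=0$ it equals $\hat o_{\rm st}$.

Equation~\eqref{eq:ot} is the control variate of Ref.~\cite{CRM}. References or predictions learned from earlier data appear in Refs.~\cite{ChoKim,Zambrano}. The update is a matrix exponentiated gradient step \cite{TRW}, a tool already used for learning quantum states \cite{ACHKN,BKF}, and the function $\psi$ comes from robust mean estimation \cite{Catoni,Minsker}. Our contribution is to run the update on the loss $\|\Xi_O\Xi_{\rho-\sigma}\|_2^2/d$, which controls the circuit variance, and to show that the noise of its gradient is governed by the 2-SRE. This loss can be small even when $\sigma$ is far from $\rho$, so tomography is not needed.

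\begin{theorem}\label{thm:iid}
Suppose $U_1,\dots,U_N$ are independent and uniform in $\Cl_n$, and $O\ne0$ is a traceless observable. Let $\kappa=\|\Xi_O\|_4^4/d$ and $\omega=\|\Xi_O\|_\infty^2$. Then there is a step size, depending only on $\kappa,\omega,n,N$, such that for every $\rho$ the estimator $\hat o$ is unbiased and
\begin{equation}\label{eq:iid}
\Var\hat o\le\frac{18\|O\|_2^2}{NR}+B,\qquad
B:=\min\left\{\frac{2\sqrt\kappa}{N},\ \frac{12\sqrt{\kappa n}}{N^{3/2}},\ \frac{17\,\omega n}{N^2}\right\}.
\end{equation}
In fidelity estimation, $\Var\hat F\le18\,\mathcal R(\mu(\phi))$, where
\begin{equation}\label{eq:rate}
\mathcal R(\mu):=\frac1{NR}+\min\left\{\frac{\sqrt\mu}{N},\ \frac{\sqrt{\mu n}}{N^{3/2}},\ \frac{n}{N^2}\right\}.
\end{equation}
\end{theorem}

The three terms of the minimum apply for $N\le n$, for $n\le N\le n/\mu$, and for $N\ge n/\mu$, respectively. The first reproduces Eq.~\eqref{eq:benchmark}, while the other two decay faster with $N$. In particular, reusing Clifford circuits does help for stabilizer targets. All three regimes are optimal.

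\begin{theorem}\label{thm:iidlower}
There are constants $c>0$ and $n_0$ with the following property. Suppose $n\ge n_0$, $0\le M\le n-11$, $1\le N\le\sqrt d$, and the circuits are independent and uniform in $\Cl_n$. Then there is a target $\phi$ with $M_2(\phi)\ge M$ such that, for every $R$ and every estimator $\hat F$, some state $\rho$ satisfies
\begin{equation}
\Pr\bigl[(\hat F-F)^2\ge c\,\mathcal R(2^{-M})\bigr]\ge2/5.
\end{equation}
\end{theorem}

Thus, in this range, the minimax mean squared error for the hardest target with $M_2\ge M$ is $\Theta(\mathcal R(2^{-M}))$. Taking $N=1$ and $R\to\infty$ shows that $V_*$ can be of order $2^{-M/2}$. So the gain in Theorem~\ref{thm:iid} cannot be obtained by a sharper analysis of the standard estimator.

The gain also multiplies with that from $T$ gates. Consider the ensemble $\tilde{\mathbb U}_k=[I^{\otimes(n-k)}\otimes(HT)^{\otimes k}]\Cl_n$ of Ref.~\cite{CZ}, where $0\le k\le n$.

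\begin{corollary}\label{cor:T}
Suppose that, in addition to the data in Theorem~\ref{thm:iid}, $N$ independent circuits from $\tilde{\mathbb U}_k$ are run $R$ times each. Then there is an unbiased estimator of $\tr(O\rho)$ with variance at most
$(3/4)^kB+[11/(NR)+48/(Nd)]\|O\|_2^2$.
\end{corollary}

\emph{Circuits with a shared first part.}---By Theorem~\ref{thm:iidlower}, the dependence on $n$ cannot be removed while the circuits are independent and uniform. We therefore draw a single uniform $C\in\Cl_n$ and use
\begin{equation}\label{eq:shared}
U_t=\bigl(I^{\otimes(n-j)}\otimes W_t\bigr)C,\qquad W_t\in\Cl_j,\qquad 1\le j\le n,\qquad q:=2^j.
\end{equation}
Each $U_t$ is still uniform in $\Cl_n$, but only a $j$-qubit subcircuit changes between settings. Compression by a random Clifford circuit goes back to the stabilizer sketches of Gosset and Smolin \cite{GS}.

The simplest choice is a complete set of mutually unbiased bases (MUBs). This means $q+1$ Clifford circuits whose sets $S(W_t)$ partition the nonidentity $j$-qubit Pauli operators \cite{BBRV}.

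\begin{theorem}\label{thm:mub}
Suppose $N=q+1$ and the $W_t$ form a complete set of MUBs. Then for all $\rho$ and $\phi$ the standard estimator is unbiased and
\begin{equation}
\E|\hat F_{\rm st}-F|\le\sqrt{\frac3{NR}}+\min\left\{\frac4N,\ \sqrt{\frac{8\sqrt{\mu(\phi)}}{N}}\right\}.
\end{equation}
\end{theorem}

The term $4/N$ comes from a first-moment argument like the one behind the count-min sketch \cite{CM}. It bounds the mean absolute error rather than the variance, which rare choices of $C$ can dominate. For targets with large 2-SRE, we combine the shared circuit with a learned reference.

\begin{theorem}\label{thm:shared}
Suppose $j=\min\{n,\lceil\log_2(2NR^2)\rceil\}$ and the $W_t$ are independent and uniform in $\Cl_j$. Then for every $\phi$ there is an unbiased estimator such that, for all $\rho$,
\begin{equation}\label{eq:sharedrate}
\bigl(\E|\hat F-F|\bigr)^2\lesssim\frac1{NR}+\frac{\sqrt{\mu(\phi)}}{N}\min\left\{1,\sqrt{\frac{\ln(2NR)}{N}}\right\}.
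\end{equation}
\end{theorem}

The estimator of Theorem~\ref{thm:iid} works with $d\times d$ matrices. That of Theorem~\ref{thm:shared} needs only $\operatorname{poly}(N,R)$ operations on $q\times q$ matrices, with $q<4NR^2$, and at most $NRq$ amplitudes of $C|\phi\>$. Its step size may be computed from any upper bound on $\mu(\phi)$, which then replaces $\mu(\phi)$ in Eq.~\eqref{eq:sharedrate}.

\emph{Nonstabilizerness and the optimal number of circuits.}---A \emph{Clifford protocol} chooses $N\ge1$ circuits in $\Cl_n$, possibly at random and adaptively, and runs each any number of times. The target is disclosed after the experiment. We call the protocol $(\epsilon,M)$-accurate if $|\hat F-F|\le\epsilon$ with probability at least $2/3$ for every state and every target with $M_2\ge M$. Put
\begin{equation}
N_0:=2^{-M/2}/\epsilon^2,
\end{equation}
so that Eq.~\eqref{eq:benchmark} gives an accurate protocol with $\mathcal O(1+N_0)$ circuits.

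\begin{theorem}\label{thm:count}
Suppose $0<\epsilon\le1/4$, $n\ge16$, $d\ge\epsilon^{-2}$, and $0\le M\le n-11$. Then there is a nonadaptive $(\epsilon,M)$-accurate Clifford protocol that uses $\mathcal O(1/\epsilon^2)$ copies and
\begin{equation}\label{eq:countupper}
N\lesssim1+\min\bigl\{N_0,\ N_0^{2/3}\ln^{1/3}(1/\epsilon),\ 1/\epsilon\bigr\}
\end{equation}
circuits. Every $(\epsilon,M)$-accurate Clifford protocol satisfies
\begin{equation}\label{eq:countlower}
N\ge2^{-10}\min\bigl\{N_0^{2/3},\ 1/\epsilon\bigr\},
\end{equation}
even if it is told the exact outcome distribution of each circuit.
\end{theorem}

For $M\le\log_2(1/\epsilon)$, the optimal number of circuits is thus $\Theta(1/\epsilon)$, and nonstabilizerness brings no advantage in the worst case. Beyond this threshold the number falls as $2^{-M/3}\epsilon^{-4/3}$, up to the logarithmic factor. It becomes constant at $M=4\log_2(1/\epsilon)$. As usual, the median of $\mathcal O(\log(K/\delta))$ independent runs serves $K$ targets with failure probability $\delta$.

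\emph{Summary.}---The circuit variance of the standard estimator does not limit thrifty fidelity estimation. For independent Clifford circuits we found the minimax error, which has three regimes set by the qubit number and the 2-SRE. With a shared first circuit, the number of settings falls from $N_0$ to nearly $\min\{N_0^{2/3},1/\epsilon\}$, regardless of the system size. We have not determined whether the factor $\ln^{1/3}(1/\epsilon)$ is necessary. Our lower bounds concern the hardest target with a given bound on the 2-SRE, and particular targets may be easier.

\appendix

\bigskip
The appendices prove Theorems~\ref{thm:iid}--\ref{thm:count} and Corollary~\ref{cor:T}. Functions on Pauli operators are treated as vectors, and their products are pointwise.

\section{Random sets of commuting Pauli operators}\label{app:pauli}

Define $\chi(P,Q)=\pm1$ by $PQ=\chi(P,Q)QP$. As a matrix indexed by $\caP$, $\chi/d$ is orthogonal. For a traceless observable $O$ and a Hermitian $A$, put $f=\Xi_O\Xi_A$ and $g(P)=\tr(APOP)$. These are the cross and twisted cross characteristic functions of Ref.~\cite{CZ}. Expanding $O$ in the Pauli basis gives
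\begin{equation}\label{eq:fourier}
g=\chi f/d,\qquad\|g\|_2=\|f\|_2,\qquad f(I)=0,\qquad g(I)=\tr(OA).
\end{equation}
We also use $\|\Xi_A\|_2^2=d\|A\|_2^2$. For a state, $\|\Xi_\rho\|_\infty\le1$, and hence $\|\Xi_\rho\|_4^4\le\|\Xi_\rho\|_2^2\le d$.

Let $D\le d$ be a power of two, and let $C$ be uniform in $\Cl_n$. Let $L$ be the set of the $D-1$ operators $P\in\caP^*$ for which $CPC^\dag$ is, up to sign, a product of $Z$ operators on the first $\log_2D$ qubits. Put $\pi_1=(D-1)/(d^2-1)$.

\begin{lemma}\label{lem:scalar}
Suppose $h$ is a real function on $\caP^*$. Then
\begin{equation}
\E\sum_{L}h=\pi_1\sum_{\caP^*}h,\qquad\Var\sum_Lh\le\pi_1\frac{d+D}{d+2}\|h\|_2^2\le2\pi_1\|h\|_2^2.
\end{equation}
In particular, for uniform $U$, the sum $\frac{d+1}d\sum_{S(U)}h$ has mean $\frac1d\sum_{\caP^*}h$ and variance at most $\frac2d\|h\|_2^2$.
\end{lemma}

\begin{proof}
Up to signs, $\Cl_n$ is transitive on $\caP^*$ and on ordered pairs of distinct commuting elements of $\caP^*$. Each $P\in L$ commutes with $d^2/2-2$ other elements of $\caP^*$, of which $D-2$ lie in $L$. Hence
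\begin{equation}\label{eq:pair}
\Pr[P,Q\in L]=\pi_2[1+\chi(P,Q)]+(\pi_1-2\pi_2)\delta_{PQ},\qquad\pi_2=\pi_1\frac{D-2}{d^2-4},
\end{equation}
where the fraction is read as $1/(d+2)$ if $D=d$. We have $0\le\pi_2\le\pi_1^2$ because $3D\le d^2+2$, and $h^{\mathsf T}\chi h\le d\|h\|_2^2$. The variance is therefore at most $[\pi_1+(d-2)\pi_2]\|h\|_2^2$, as claimed. The last statement is the case $D=d$.
\end{proof}

\begin{lemma}\label{lem:operator}
Suppose $h$ is a real function on $\caP^*$, $U$ is uniform in $\Cl_n$, and $s(P)$ are the signs from one shot on a state $\rho$. Let
\begin{equation}
A_1=\frac{d+1}d\sum_{P\in S(U)}h(P)P,\qquad A_2=\frac{d+1}d\sum_{P\in S(U)}h(P)s(P)P.
\end{equation}
Then $\E A_i^2\le\frac3d\|h\|_2^2\,I$ for $i=1,2$, and $\E\bigl[\frac{d+1}d\sum_{S(U)}hs\bigr]^2\le\frac3d\|h\|_2^2$.
\end{lemma}

\begin{proof}
For $D=d$, the probability in Eq.~\eqref{eq:pair} is $[1+\chi(P,Q)+d\delta_{PQ}]/[(d+1)(d+2)]$. Also, $\E[s(P)s(Q)\mid U]=\tr(\rho PQ)$ for $P,Q\in S(U)$. Thus
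\begin{equation}
\E A_i^2=\frac{d+1}{d^2(d+2)}\bigl(d\|h\|_2^2I+J_i\bigr),\qquad
J_1=2\Bigl[\sum_Ph(P)P\Bigr]^2,\qquad J_2=\sum_{T\in\caP}\beta_T\,\Xi_\rho(T)\,T.
\end{equation}
Here $\beta_T$ is twice the sum of $h(P)h(Q)$ over ordered commuting pairs with $PQ=\pm T$, so $|\beta_T|\le2\|h\|_2^2$ by the Cauchy--Schwarz inequality. Bounding operator norms by Hilbert--Schmidt norms gives
\begin{equation}
\|J_1\|_\infty\le2d\|h\|_2^2,\qquad\|J_2\|_\infty\le2\|h\|_2^2\sqrt d\,\|\Xi_\rho\|_2\le2d\|h\|_2^2.
\end{equation}
This proves the operator bounds. The scalar second moment equals $\tr(\rho\,\E A_1^2)$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:iid} and Corollary~\ref{cor:T}}

\subsection{An auxiliary proposition}\label{app:learn}

We analyze a slightly more general problem, which is needed for Theorem~\ref{thm:shared}. In each shot, independently, a source emits a visible label $x$ from a finite set with probability $p_x$, together with a $j$-qubit state $\rho_x$. Both $p_x$ and $\rho_x$ are unknown. Write $q=2^j$ and $\E_x=\sum_xp_x$. Given traceless observables $O_x$, we wish to estimate $\theta=\E_x\tr(O_x\rho_x)$. Define
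\begin{equation}
\alpha_x=\Xi_{O_x},\qquad w=\E_x\alpha_x^2,\qquad v=\frac{\|w\|_1}q=\E_x\|O_x\|_2^2,\qquad\kappa=\frac{\|w\|_2^2}q,\qquad\omega=\|w\|_\infty.
\end{equation}

Round $t$ uses an independent uniform $W_t\in\Cl_j$ and yields labels $x_i$ and signs $s_i$ for $i=1,\dots,R$. Write $S_t=S(W_t)$. Starting from $\sigma_{1,x}=I/q$, set
\begin{gather}
\hat e_t=\frac1R\sum_i\alpha_{x_i}\bigl(s_i-\Xi_{\sigma_{t,x_i}}\bigr)\ \text{ on }S_t,\qquad
\hat\theta_t=\frac1R\sum_i\tr(O_{x_i}\sigma_{t,x_i})+\frac{q+1}q\sum_{S_t}\hat e_t,\\
G_{t,x}=\frac{q+1}q\sum_{P\in S_t}\hat e_t(P)\alpha_x(P)P,\qquad
\sigma_{t+1,x}\propto\exp\bigl[\ln\sigma_{t,x}+\psi(\eta G_{t,x})\bigr].
\end{gather}
The update is defined for all labels, but it has to be evaluated only for those that occur in the data. Let $\hat\theta=\sum_t\hat\theta_t/N$. For the analysis, put
\begin{equation}
e_t=\E_x\,\alpha_x\,\Xi_{\rho_x-\sigma_{t,x}},\qquad\ell_t=\frac{\|e_t\|_2^2}q,\qquad\bar\ell=\frac1N\sum_{t=1}^N\E\ell_t.
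\end{equation}

\begin{proposition}\label{pro:learn}
For every $\eta\ge0$, the estimator $\hat\theta$ is unbiased and $\Var\hat\theta\le10v/(NR)+2\bar\ell/N$. Moreover,
\begin{align}
\bar\ell&\le\sqrt\kappa&&\text{if }\eta=0,\label{eq:l0}\\
\bar\ell&\le\frac{\ln q}{\eta N}+12\eta\kappa&&\text{if }\eta>0,\label{eq:l1}\\
\bar\ell&\le\frac{12\,\omega\ln q}N+\frac{4v}R&&\text{if }\eta=\frac1{6\omega}.\label{eq:l2}
\end{align}
\end{proposition}

\begin{proof}
In Steps 1 and 2 we condition on the rounds before $t$ and drop the index $t$.

\emph{Step 1: the estimator.} We have $\E[\hat e\mid W]=e$ on $S$, so
\begin{equation}
\E[\hat\theta_t\mid W]=\E_x\tr(O_x\sigma_x)+\frac{q+1}q\sum_Se.
\end{equation}
By Lemma~\ref{lem:scalar}, this quantity has mean $\theta$ and variance at most $2\ell$. Given $W$, $\hat\theta_t$ is the average of $R$ independent copies of
\begin{equation}
\frac{q+1}q\sum_S\alpha_xs-\Bigl[\frac{q+1}q\sum_S\alpha_x\Xi_{\sigma_x}-\tr(O_x\sigma_x)\Bigr].
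\end{equation}
The label is independent of $W$. For fixed $x$, the first term has second moment at most $3\|O_x\|_2^2$ by Lemma~\ref{lem:operator}, and the bracket has second moment at most $2\|O_x\|_2^2$ by Lemma~\ref{lem:scalar}. Hence $\E\Var(\hat\theta_t\mid W)\le10v/R$. The variables $\hat\theta_t-\theta$ are martingale differences, so their variances add. This proves the first claim.

\emph{Step 2: the gradient.} Directly from the definitions,
\begin{equation}\label{eq:drift}
\E\,\E_x\tr[(\rho_x-\sigma_x)G_x]=\E\,\frac{q+1}q\sum_S\hat e\,e=\ell.
\end{equation}
Given $W$, the operator $G_x$ is the average of $R$ independent copies of its single-shot version $G_x'$. With $\bar G_x=\E[G_x\mid W]$, it follows that
\begin{equation}
\E G_x^2=(1-1/R)\,\E\bar G_x^2+(1/R)\,\E(G_x')^2.
\end{equation}
Lemma~\ref{lem:operator} with $h=e\alpha_x$ gives
\begin{equation}
\E_x\|\E\bar G_x^2\|_\infty\le\frac3q\sum_Pe(P)^2w(P)\le\min\{12\kappa,\,3\omega\ell\},
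\end{equation}
where we used $e^2\le4w$. If the single shot has label $y$, then $G'_x=A_2-A_1$, with $h=\alpha_x\alpha_y$ in $A_2$ and $h=\alpha_x\alpha_y\Xi_{\sigma_y}$ in $A_1$. Since $(A_2-A_1)^2\le2A_2^2+2A_1^2$, the same lemma gives
\begin{equation}
\E_x\|\E(G'_x)^2\|_\infty\le\frac{12}q\,\E_x\E_y\|\alpha_x\alpha_y\|_2^2=12\kappa.
\end{equation}
Altogether,
\begin{equation}\label{eq:Gamma}
\Gamma_t:=\E_x\|\E G_x^2\|_\infty\le\min\{12\kappa,\ 3\omega\ell_t+12\kappa/R\}.
\end{equation}

\emph{Step 3: the potential.} Let $\Phi_t=\E_x\tr[\rho_x(\ln\rho_x-\ln\sigma_{t,x})]$. This mean relative entropy is nonnegative, and $\Phi_1\le\ln q$. From $(1+y+y^2/2)(1-y+y^2/2)=1+y^4/4\ge1$ we get $\psi(y)\ge-\ln(1-y+y^2/2)\ge y-y^2/2$. The Golden--Thompson inequality $\tr e^{A+A'}\le\tr(e^Ae^{A'})$ gives
\begin{equation}
\ln\tr e^{\ln\sigma+\psi(\eta G)}\le\ln\tr\bigl[\sigma(I+\eta G+\eta^2G^2/2)\bigr]\le\eta\tr(\sigma G)+\frac{\eta^2}2\tr(\sigma G^2).
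\end{equation}
Consequently,
\begin{align}
\Phi_{t+1}-\Phi_t&=\E_x\Bigl\{-\tr[\rho_x\psi(\eta G_{t,x})]+\ln\tr e^{\ln\sigma_{t,x}+\psi(\eta G_{t,x})}\Bigr\}\nonumber\\
&\le-\eta\,\E_x\tr[(\rho_x-\sigma_{t,x})G_{t,x}]+\frac{\eta^2}2\E_x\tr[(\rho_x+\sigma_{t,x})G_{t,x}^2].
\end{align}
Take expectations, use Eq.~\eqref{eq:drift}, and sum over $t$. For $\eta>0$ this yields
\begin{equation}
\bar\ell\le\frac{\ln q}{\eta N}+\frac\eta N\sum_t\E\Gamma_t.
\end{equation}
The first bound in Eq.~\eqref{eq:Gamma} now gives Eq.~\eqref{eq:l1}. For $\eta=1/(6\omega)$, the second gives $\bar\ell\le6\omega(\ln q)/N+\bar\ell/2+2\kappa/(\omega R)$. This implies Eq.~\eqref{eq:l2} because $\kappa\le\omega v$.

Finally, let $\eta=0$. Then $\sigma_{t,x}=I/q$, and $e_t^2\le wu$ with $u=\E_x\Xi_{\rho_x}^2$. Since $0\le u\le1$ and $\|u\|_1\le q$, we get $\ell_t\le\|w\|_2\|u\|_2/q\le\sqrt\kappa$.
\end{proof}

\subsection{Main proofs}

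\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Apply Proposition~\ref{pro:learn} with a single label and $q=d$. Then $\hat\theta=\hat o$, $v=\|O\|_2^2$, and $\kappa,\omega$ are as in the theorem. The three step sizes $0$, $\sqrt{\ln d/(12\kappa N)}$, and $1/(6\omega)$ give the three terms of $B$, because $4\sqrt{12\ln2}<12$ and $24\ln2<17$. The last choice adds $8v/(NR)$ to the variance. For $O=\phi-I/d$, we have $\|O\|_2\le1$, $\kappa\le\mu(\phi)$, and $\omega\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:T}]
For a Hermitian $A$ and $U\sim\tilde{\mathbb U}_k$, let
\begin{equation}
X_U(A)=(d+1)\sum_b\<b|UOU^\dag|b\>\<b|UAU^\dag|b\>.
\end{equation}
The ensemble is a 3-design, as $\Cl_n$ is \cite{Zhu,Webb}. Hence $\E X_U(A)=\tr(OA)$, and the single-shot estimator $(d+1)\<b|UOU^\dag|b\>$ has variance at most $3\|O\|_2^2$ \cite{HKP}. With $f,g$ as in Eq.~\eqref{eq:fourier}, define the quadratic forms
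\begin{equation}
V_\triangle(A)=\frac{d+1}{d(d+2)}f\cdot(f+g)\le\frac2d\|f\|_2^2,\qquad\mathcal Q(A)=\Var X_U(A)-(3/4)^kV_\triangle(A).
\end{equation}
Theorem~7 of Ref.~\cite{CZ} states that $|\mathcal Q(\rho)|\le6\|O\|_2^2/d$ for every state $\rho$. For two states, the identity $\mathcal Q(\rho-\sigma)=2\mathcal Q(\rho)+2\mathcal Q(\sigma)-4\mathcal Q\bigl(\frac{\rho+\sigma}2\bigr)$ gives $|\mathcal Q(\rho-\sigma)|\le48\|O\|_2^2/d$.

Compute $\sigma_1,\dots,\sigma_N$ from the Clifford data. For the $t$th additional circuit $U$, average the single-shot estimator over its shots and add $\tr(O\sigma_t)-X_U(\sigma_t)$. Given the Clifford data, these $N$ estimates are independent and unbiased. The $t$th has variance at most
\begin{equation}
3\|O\|_2^2/R+\Var X_U(\rho-\sigma_t)\le3\|O\|_2^2/R+2(3/4)^k\ell_t+48\|O\|_2^2/d.
\end{equation}
Average them and use $2\bar\ell/N\le B+8\|O\|_2^2/(NR)$.
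\end{proof}

\section{Proofs of Theorems~\ref{thm:mub} and \ref{thm:shared}}

Let $D=d/q$, and define $L$ from the shared circuit $C$ as in Appendix~\ref{app:pauli}. Note that $\pi_1d\le1/q$. For a bit string $z$, write $Z_z=Z^{z_1}\otimes Z^{z_2}\otimes\cdots$. Let $L'$ be the set of the $D(q^2-1)$ operators $P$ with $CPC^\dag=\pm Z_z\otimes Q$, where $z\in\bbF_2^{n-j}$ and $Q$ is a nonidentity $j$-qubit Pauli operator.

Take $O=\phi-I/d$ and $A=\rho$ in Eq.~\eqref{eq:fourier}, and write $\mu=\mu(\phi)$. The Pauli operators that commute with all of $L$ form the set $\{I\}\cup L\cup L'$. Summing $g=\chi f/d$ over $\{I\}\cup L$ therefore gives
\begin{equation}\label{eq:poisson}
\sum_Lf+\sum_{L'}f=q\Bigl[g(I)+\sum_Lg\Bigr].
\end{equation}
In addition,
\begin{equation}\label{eq:fnorm}
\|g\|_2^2=\|f\|_2^2\le\|\Xi_\phi\|_4^2\|\Xi_\rho\|_4^2\le d\sqrt\mu.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mub}]
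Each $U_t$ is uniform, so the estimator is unbiased. The shots are independent given $C$, so Lemma~\ref{lem:operator} gives $\E\Var(\hat o_{\rm st}\mid C)\le3/(NR)$. It remains to bound the fluctuation of the conditional mean.

Every $S(U_t)$ contains $L$, and the sets $S(U_t)\setminus L$ partition $L'$. By Eq.~\eqref{eq:poisson},
\begin{equation}
\E[\hat o_{\rm st}\mid C]=\frac{d+1}d\Bigl[\sum_Lf+\frac1{q+1}\sum_{L'}f\Bigr]=\xi\Bigl[g(I)+\sum_L(f+g)\Bigr],\qquad\xi=\frac{(d+1)q}{d(q+1)}\le1.
\end{equation}
Note that $\xi\pi_1d=(d-q)/[(q+1)(d-1)]\le1/N$. By Lemma~\ref{lem:scalar} and Eq.~\eqref{eq:fnorm}, the conditional mean has variance at most $2\xi^2\pi_1\cdot4d\sqrt\mu\le8\sqrt\mu/N$.

Since $|L|$ is fixed, replacing $f+g$ by $h=f+g+1/d$ only shifts the conditional mean by a constant. Now $g(P)+1/d=\<\phi|P\rho P|\phi\>$ is nonnegative and sums to $d$ over $\caP$. Also $\|f\|_1\le\|\Xi_\phi\|_2\|\Xi_\rho\|_2\le d$. Hence $\|h\|_1\le2d$, and
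\begin{equation}
\xi\,\E\Bigl|\sum_Lh-\E\sum_Lh\Bigr|\le2\xi\pi_1\|h\|_1\le\frac4N.
\end{equation}
The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shared}]
Let $x$ be the outcome on the first $n-j$ qubits. Define $j$-qubit operators by $p_x\rho_x=\<x|C\rho C^\dag|x\>$, with $\tr\rho_x=1$, and by $\phi_x=\<x|C\phi C^\dag|x\>$. Put
\begin{equation}
O_x=\zeta\Bigl(\phi_x-\frac{\tr\phi_x}qI\Bigr),\qquad\zeta=\frac{d^2-1}{D(q^2-1)}\le\frac43D.
\end{equation}
Given $C$, the experiment is that of Appendix~\ref{app:learn}. We set $\hat F=\hat\theta+1/d$. The quantities $\theta,v,\kappa$ now depend on $C$, and we control them in turn.

\emph{Step 1: the mean.} Parseval's identity in $x$ and Eq.~\eqref{eq:poisson} give
\begin{equation}
\theta=\frac\zeta q\sum_{Q\ne I}\sum_x\tr(\phi_xQ)\tr(p_x\rho_xQ)=\frac\zeta d\sum_{L'}f=\frac\zeta D\Bigl[g(I)+\sum_L\Bigl(g-\frac fq\Bigr)\Bigr].
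\end{equation}
Each $P\in\caP^*$ lies in $L'$ with probability $1/\zeta$. So $\E\theta=\tr(O\rho)$, and $\hat F$ is unbiased. If $q=d$, then $L$ is empty and $\theta$ is constant. Otherwise $q\ge2NR^2$, and Lemma~\ref{lem:scalar} with Eq.~\eqref{eq:fnorm} gives
\begin{equation}\label{eq:vartheta}
\Var\theta\le\frac{16}9\cdot2\pi_1\cdot\frac94\,d\sqrt\mu\le\frac8q\le\frac4{NR}.
\end{equation}

\emph{Step 2: the parameter $v$.} The Clifford group is a 3-design \cite{Zhu,Webb}, so
\begin{equation}
\E(\tr\phi_x)^3=\frac{q(q+1)(q+2)}{d(d+1)(d+2)}\le\frac3{D^3}.
\end{equation}
By convexity, $\E p_x^3$ obeys the same bound. Since $\|O_x\|_2\le\zeta\tr\phi_x$, H\"older's inequality gives $\E v\le\zeta^2D\cdot3/D^3\le16/3$.

\emph{Step 3: the parameter $\kappa$.} Let $\Pi_n=d^{-2}\sum_{P\in\caP}P^{\otimes4}$, and let $\Sigma_n$ project onto the symmetric subspace of four copies. We use the following result of Ref.~\cite{ZKGG}. The operators $\Pi_n\Sigma_n$ and $(I-\Pi_n)\Sigma_n$ project onto inequivalent irreducible representations of $\Cl_n$, of dimensions $(d+1)(d+2)/6$ and $(d^2-1)(d+2)(d+4)/24$. As $\tr(\Pi_n\phi^{\otimes4})=\mu/d$, Schur's lemma gives
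\begin{equation}
\E(C\phi C^\dag)^{\otimes4}\le\frac{6\mu}{d^3}\Pi_n\Sigma_n+\frac{24}{d^4}\Sigma_n.
\end{equation}
Take the partial matrix element in $|x\>^{\otimes4}$. This vector is permutation invariant, $\Pi_n=\Pi_{n-j}\otimes\Pi_j$, and $\<x|^{\otimes4}\Pi_{n-j}|x\>^{\otimes4}=1/D$. So $\Sigma_n$ becomes $\Sigma_j$, and $\Pi_n\Sigma_n$ becomes $\Pi_j\Sigma_j/D$. With $\bar\mu=\mu+4/q$, we obtain
\begin{equation}\label{eq:fourth}
\E\sum_Q[\tr(\phi_xQ)]^4=q^2\,\E\tr(\Pi_j\phi_x^{\otimes4})\le\frac{q^2(q+1)(q+2)}6\Bigl(\frac{6\mu}{d^3D}+\frac{24}{d^4}\Bigr)\le\frac{3q\bar\mu}{D^4}.
\end{equation}
The Cauchy--Schwarz inequality in $x$ gives
\begin{equation}
\kappa\le\Bigl(D\sum_xp_x^2\Bigr)\Bigl(\frac1d\sum_{x,Q}\alpha_x(Q)^4\Bigr).
\end{equation}
The first factor equals $1+\sum_L\Xi_\rho^2$ and has mean at most $1+\pi_1d\le3/2$. The second has mean at most $3(4/3)^4\bar\mu$ by Eq.~\eqref{eq:fourth}. The Cauchy--Schwarz inequality in $C$ then yields $\E\sqrt\kappa\le4\sqrt{\bar\mu}$.

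\emph{Step 4: conclusion.} Apply Proposition~\ref{pro:learn} given $C$, take square roots, and average over $C$. For a step size $\eta>0$ that does not depend on $C$,
\begin{equation}
\E|\hat\theta-\theta|\le\sqrt{\frac{10\,\E v}{NR}}+\sqrt{\frac{2\ln q}{\eta N^2}}+\sqrt{\frac{24\eta}N}\,\E\sqrt\kappa.
\end{equation}
If $N\ge\ln q$, choose $\eta=\sqrt{\ln q/(\bar\mu N)}$. Otherwise choose $\eta=0$ and use Eq.~\eqref{eq:l0}. In both cases,
\begin{equation}
\bigl(\E|\hat\theta-\theta|\bigr)^2\lesssim\frac1{NR}+\frac{\sqrt{\bar\mu}}N\min\Bigl\{1,\sqrt{\frac{\ln q}N}\Bigr\}.
\end{equation}
We have $\ln q\le2\ln(2NR)$. We also have $\sqrt{\bar\mu}\le3\sqrt\mu+2/R$, because either $q=d\ge1/\mu$ or $q\ge R^2$. Together with Eq.~\eqref{eq:vartheta}, this proves Eq.~\eqref{eq:sharedrate}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:iidlower} and \ref{thm:count}}

\subsection{Two auxiliary lemmas}

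The first lemma provides a target with large 2-SRE and with substantial weight in a small stabilizer code.

\begin{lemma}\label{lem:target}
Suppose $0\le M\le n-11$ and $r=2^k$ with $0\le k\le n-1$. Let $\Pi=|0\>\<0|^{\otimes(n-k)}\otimes I$. Then there is a pure state $\phi$ with $M_2(\phi)\ge M$ and
\begin{equation}
\<\phi|\Pi|\phi\>=a:=\min\bigl\{1,(2^{-M}r/1024)^{1/4}\bigr\}\ge d^{-1/4}.
\end{equation}
\end{lemma}

\begin{proof}
For a Haar-random $l$-qubit state $h$, the mean of $\|\Xi_h\|_4^4$ is $1+3(4^l-1)/[(2^l+1)(2^l+3)]<4$. So some $l$-qubit state $h_l$ has $\mu(h_l)\le4/2^l$. Put
\begin{equation}
|u\>=|0\>^{\otimes(n-k)}|h_k\>,\qquad|u'\>=|1\>|h_{n-1}\>,\qquad|\phi\>=\sqrt a\,|u\>+\sqrt{1-a}\,|u'\>.
\end{equation}
Then $\<\phi|\Pi|\phi\>=a$, $\mu(u)\le4/r$, and $\mu(u')\le8/d$. The function $P\mapsto|\<u|P|u'\>|^2$ is the image of $\Xi_u\Xi_{u'}$ under the orthogonal matrix $\chi/d$. Hence
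\begin{equation}
\sum_P|\<u|P|u'\>|^4=\|\Xi_u\Xi_{u'}\|_2^2\le\|\Xi_u\|_4^2\|\Xi_{u'}\|_4^2.
\end{equation}
Expanding $\Xi_\phi$ and applying the triangle inequality for the 4-norm, we get
\begin{equation}
\mu(\phi)^{1/8}\le\sqrt a\,\mu(u)^{1/8}+\sqrt{1-a}\,\mu(u')^{1/8}\le2(2^{-M}/256)^{1/8}=2^{-M/8}.
\end{equation}
Here we used $2^{-M}\ge2048/d$, which also gives $a\ge d^{-1/4}$.
\end{proof}

The second lemma provides a random distribution that hides a small shift even from an observer with infinite precision. Consider cells $(i,l)$ with $i\in\{1,2,3\}$ and level $l\ge1$. Cell $(i,l)$ contains $\lceil2^{l/2}\rceil$ atoms, each of mass $w_02^{-l}$. The constant $w_0>0$ is chosen so that the total mass is $1/2$. For a finite set $\Omega$, let $\nu_\Omega$ be the random measure obtained by placing all atoms independently and uniformly in $\Omega$.

For two probability laws, let $\mathrm{Hel}^2$ be the squared $L^2$ distance between the square roots of their densities. It is jointly convex, is subadditive on product laws, and bounds the squared total variation distance \cite{Tsybakov}.

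\begin{lemma}\label{lem:smooth}
Suppose $y_0,y_1\in\Omega$ and $\tau>0$. Then the laws of the random vectors $\nu_\Omega+\tau\delta_{y_0}$ and $\nu_\Omega+\tau\delta_{y_1}$ satisfy $\mathrm{Hel}^2\lesssim\tau^2|\Omega|^5$.
\end{lemma}

\begin{proof}
We may assume $y_0\ne y_1$. In each cell, mark the first atom that lands in $\{y_0,y_1\}$, if there is one. Some cell of level $l$ has no marked atom with probability at most
\begin{equation}
3\exp(-2^{l/2}/|\Omega|)\le360\,|\Omega|^5\,2^{-5l/2}.
\end{equation}
Let $J$ be the last such level, or $0$ if there is none. Then $J$ is almost surely finite, and $\E4^J\lesssim|\Omega|^5$.

Condition on which atoms land in $\{y_0,y_1\}$. This fixes the marked atoms and $J$. Condition also on the positions of all atoms except the marked ones of level above $J$. These remaining atoms choose between $y_0$ and $y_1$ by independent fair bits. Reading the bits as binary expansions, we obtain
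\begin{equation}
\nu_\Omega=\text{(a fixed vector)}+w_02^{-J}Y(\delta_{y_1}-\delta_{y_0}),
\end{equation}
where $Y$ is the sum of three independent uniform variables on $[0,1]$. The two conditional laws are thus the images, under one affine map, of $Y$ and $Y+s$ with $s=\tau2^J/w_0$.

The density $h$ of $Y$ is symmetric about $3/2$. It equals $y^2/2$ on $[0,1]$ and $3/4-(y-3/2)^2$ on $[1,2]$. So $(h')^2/h\le2$ on $(0,3)$, and $\|(\sqrt h)'\|_2^2\le3/2$. The conditional value of $\mathrm{Hel}^2$ is therefore at most $3s^2/2$. Joint convexity and the bound on $\E4^J$ finish the proof.
\end{proof}

\subsection{Main proofs}

\begin{proof}[Proof of Theorem~\ref{thm:iidlower}]
Take $n_0\ge800$ and write $\mu=2^{-M}$. Let $r=2^k$, with $k\ge0$, be the smallest power of two that is at least $400N/n$. Then
\begin{equation}\label{eq:r}
r\le\max\{1,800N/n\}\le N\le\sqrt d,\qquad m:=n-k\ge n/2.
\end{equation}
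Take $\phi$ and $a$ from Lemma~\ref{lem:target}. It suffices to prove the claim separately for each of the two summands of $\mathcal R(\mu)$.

For the first summand, take a pure state $\phi'$ orthogonal to $\phi$. Consider $(\frac12\pm\delta')\phi+(\frac12\mp\delta')\phi'$ with $\delta'=c_0/\sqrt{NR}$. Distinguishing $NR$ copies of these states is the same as distinguishing two biased coins. For a small constant $c_0$, the total variation distance is at most $1/5$. So for one of the two states the error is at least $\delta'$ with probability at least $2/5$.

For the second summand we compare two priors on states.

\emph{Step 1: what a circuit reveals.} For a distribution $p$ on $\bbF_2^m$, let $\rho_p=\sum_xp(x)|x\>\<x|\otimes I/r$. Define the subspaces
\begin{equation}
K_t=\{z\in\bbF_2^m:\ U_t(Z_z\otimes I)U_t^\dag\text{ is diagonal}\}.
\end{equation}
The outcome distribution of $U_t$ on $\rho_p$ depends on $p$ only through $\sum_xp(x)(-1)^{z\cdot x}$ for $z\in K_t$. Equivalently, it depends only on the image $p_t$ of $p$ in $\Omega_t=\bbF_2^m/K_t^\perp$, a set of size $|K_t|$. We give the estimator all circuits and all $p_t$, from which it can simulate any number of shots.

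\emph{Step 2: the subspaces.} There are $\prod_{l=1}^n(2^l+1)$ maximal commuting Pauli subgroups modulo phases, and $\prod_{l=1}^{n-i}(2^l+1)$ of them contain $i$ given independent commuting operators. So the mean number of ordered independent $i$-tuples in $K_t$ is at most
\begin{equation}
2^{mi}\prod_{l=0}^{i-1}(2^{n-l}+1)^{-1}\le r^{-i}2^{i(i-1)/2}.
\end{equation}
An $i$-dimensional space has at least $2^{i^2}/4$ ordered bases. Hence $\Pr[\dim K_t\ge i]\le4r^{-i}2^{-i(i+1)/2}$. It follows that
\begin{equation}\label{eq:Kmoment}
\E\bigl[|K_t|^5;\,K_t\ne0\bigr]\lesssim1/r,\qquad\E\dim K_t\le\E(|K_t|-1)\le1/r.
\end{equation}
Since $N/r\le m/200$, the sum of the dimensions exceeds $m/2$ with probability at most $0.01$.

The law of $K_t$ is invariant under $\mathrm{GL}_m(\bbF_2)$, because this group is realized by CNOT circuits. Given their dimensions, the $K_t$ are therefore independent uniform subspaces. If the dimensions add up to $s\le m/2$, the sum of the $K_t$ is direct with probability at least that of $s$ uniform vectors being linearly independent. This is at least $1-2^{-m/2}$. Overall, the sum is direct with probability at least $0.98$. On this event, the images of a uniform $x\in\bbF_2^m$ in $\Omega_1,\dots,\Omega_N$ are independent and uniform.

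\emph{Step 3: two priors.} Let $\lambda$ be the computational-basis distribution of the first $m$ qubits of $\phi$. Put $y_1=0$, so that $\lambda(y_1)=a$, and choose $y_0$ with $\lambda(y_0)\le2^{-m}$. Let $\tau=c_1\sqrt{r/N}\le c_1$, where $c_1\le1/2$ is a constant fixed below. Under prior $i\in\{0,1\}$, the state is $\rho_p$ with
\begin{equation}
p=\nu_{\bbF_2^m}+\tau\delta_{y_i}+(1/2-\tau)\,\mathrm{unif},
\end{equation}
where $\mathrm{unif}$ is the uniform distribution and the atoms are drawn independently of the circuits.

Fix circuits for which the sum of the $K_t$ is direct. The images of $\nu_{\bbF_2^m}$ in the $\Omega_t$ are then independent and are distributed as $\nu_{\Omega_t}$. By Lemma~\ref{lem:smooth}, the two laws of $(p_1,\dots,p_N)$ satisfy
\begin{equation}
\mathrm{Hel}^2\lesssim\tau^2\sum_{t:K_t\ne0}|K_t|^5.
\end{equation}
By Eq.~\eqref{eq:Kmoment}, the right side has mean $\lesssim\tau^2N/r=c_1^2$. Thus the two laws of all the data have total variation distance at most $0.02+\mathcal O(c_1)$. Fix $c_1$ so that this is at most $0.1$.

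\emph{Step 4: the fidelities.} We have $F=\sum_xp(x)\lambda(x)/r$. Under prior 1,
\begin{equation}
F\ge\delta:=\frac{\tau a}r=\frac{c_1a}{\sqrt{rN}}\ge c_1d^{-3/4}.
\end{equation}
Under prior 0, $\E F\le1/d$. For large $n_0$, Markov's inequality gives $F\le\delta/2$ with probability at least $0.9$.

Consider the test that outputs 1 when $\hat F\ge3\delta/4$. By Step 3, its two error probabilities add up to at least $0.9$. So the probabilities of $|\hat F-F|\ge\delta/4$ under the two priors add up to at least $0.8$. For some fixed state, this probability is therefore at least $2/5$. Finally, Eq.~\eqref{eq:r} and $\mu\le1$ give
\begin{equation}
\delta^2=c_1^2\min\Bigl\{\frac1{rN},\frac{\sqrt\mu}{32\sqrt r\,N}\Bigr\}\gtrsim\min\Bigl\{\frac{\sqrt\mu}N,\frac{\sqrt{\mu n}}{N^{3/2}},\frac n{N^2}\Bigr\},
\end{equation}
which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
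\emph{Upper bound.} By Markov's inequality, it suffices to achieve $\E|\hat F-F|\le\epsilon/3$. Take $R=\lceil c_2/(N\epsilon^2)\rceil$ with a large constant $c_2$. Theorem~\ref{thm:mub} then applies with a power of two $q\in[24/\epsilon,48/\epsilon)$, which is allowed because $d\ge256/\epsilon$. Alternatively, Theorem~\ref{thm:shared} applies with $N$ a sufficiently large constant multiple of $1+\min\{N_0,N_0^{2/3}\ln^{1/3}(1/\epsilon)\}$. In both cases $NR\lesssim1/\epsilon^2$. Using the cheaper protocol gives Eq.~\eqref{eq:countupper}.

\emph{Lower bound.} We may assume $N\le\sqrt d$, since $\sqrt d\ge1/\epsilon$. Choose a power of two $r$ with $4N\le r<8N$, and note that $r\le d/2$. Take $\Pi,\phi,a$ from Lemma~\ref{lem:target}. Draw a uniform $C\in\Cl_n$. Consider the target $C\phi C^\dag$, which has the same 2-SRE as $\phi$, and the two states
\begin{equation}
\rho_0=I/d,\qquad\rho_1=C\Pi C^\dag/r.
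\end{equation}
Their fidelities with the target are $1/d$ and $a/r$. For $n\ge16$ we have $a/r\ge d^{-3/4}/8\ge2/d$, so the fidelities differ by at least $a/(2r)$.

Run the protocol on both states with the same internal randomness. The circuits $U_1,\dots,U_N$ chosen on $\rho_0$ are independent of $C$. The Pauli expansion of $\rho_1$ has $d/r-1$ nonidentity terms, and each lies in a given $S(U_t)$ with probability $1/(d+1)$. With probability at least $1-N/r\ge3/4$, none of them lies in any $S(U_t)$. In that case every $U_t$ has a uniform outcome distribution on $\rho_1$ as well. By induction on $t$, the two runs then coincide and return the same estimate.

Each run fails with probability at most $1/3$, and $1/4+1/3+1/3<1$. So with positive probability a single estimate is within $\epsilon$ of both fidelities. Therefore
\begin{equation}
\epsilon\ge\frac a{4r}\ge\frac{\min\{1,(2^{-M}N/256)^{1/4}\}}{32N}.
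\end{equation}
Hence $N\ge1/(32\epsilon)$ or $N\ge128^{-4/3}N_0^{2/3}$. Either inequality implies Eq.~\eqref{eq:countlower}.
\end{proof}

\end{document}
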